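# The Fisher Information of the Profile and a Tight Cramér–Rao Bound for the Missing Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile of a sample records how many symbols appear once, twice, and so on. Estimators that ignore the names of the symbols depend only on the profile, so its Fisher information is the natural source of performance bounds for them. The profile likelihood is a permanent, and Cohen, Routtenberg, and Tong left the derivation of such a bound open. We evaluate the Fisher information matrix of the profile for every sample size and every distribution on a countable alphabet. It equals a closed-form expression in the mean and covariance of the profile, up to a diagonal error. Relative to the labeled information, this error is a polylogarithmic factor divided by the number of observed symbols of similar probability. We deduce a Cramér–Rao bound for the missing mass and for symmetric properties, and show that linear estimators lose no constant factor at any individual distribution. The Good–Turing estimator asymptotically attains the bound for power laws and other spread distributions. All these results follow from a new theorem: conditional expectations of additive statistics given the profile are nearly linear.

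## I. Introduction

How much does a sample reveal about a distribution once the names of the symbols are erased? The question arises in the estimation of entropy, support coverage, and the missing mass, which is the total probability of the unseen symbols. The Good–Turing estimator [2] and the profile maximum likelihood (PML) estimator [3], [4] both discard the names and use only the profile.

The ordinary Cramér–Rao bound (CRB) also applies to estimators that exploit the names, and it can be loose for those that do not. Cohen, Routtenberg, and Tong [1] derived a constrained CRB for a componentwise surrogate of the missing-mass mean-squared error (MSE). They asked for a tighter bound based on the profile likelihood, and for a treatment of infinite alphabets. The obstacle is that this likelihood sums over all assignments of counts to symbols. Lower bounds on its Fisher information are easy to obtain, but a CRB requires an upper bound.

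### A. Summary of results

We solve this problem for the MSE of the missing mass itself.

1. The conditional expectation of an additive statistic given the profile is nearly linear in the profile (Theorem 1). In particular, for every distribution, the best profile-based predictor of the missing mass from $N$ samples is linear up to a root-mean-square error of $\mathrm{polylog}(N)/N$.
2. The Fisher information matrix (FIM) of the profile lies between a closed-form matrix and the same matrix plus a diagonal correction (Theorem 2).
3. At any given distribution, a profile-based estimator can be replaced by a linear one with the same bias, essentially no larger MSE, and a controlled change in the bias gradient. This gives the profile CRB (Theorem 3).
4. The Good–Turing estimator asymptotically attains this bound when the probabilities are spread (Theorem 4).

The first three results are nonasymptotic and make no assumption on the distribution. They rest on a general theorem about unlabeled unimodal observations (Theorem 5).

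### B. Related works

The PML estimator has been analyzed by competitive arguments [4], [5] and by approximating the value of the permanent [6]. These methods do not evaluate the score. Valiant and Valiant [7] proved a central limit theorem for profiles. The near-optimality of linear estimators is known in the worst case over classes of distributions, up to constant factors [8], [9]. Theorem 3 is a pointwise, Cramér–Rao counterpart with constant one.

In compound decision theory, the best permutation-invariant rule is compared with a separable rule [10]–[12]. The closest finite-sample result is that of Han, Niles-Weed, Shen, and Wu [13], which covers arbitrary Poisson means. For the missing mass, however, the two rules generally differ at order $N^{-1/2}$, the order of the estimation error. Theorem 1 identifies this difference. Harchaoui, Liu, and Pal [14] obtained related asymptotic expansions of permanent-weighted averages for samples from fixed laws. Asymptotic information bounds for invariant estimators with incidental parameters appear in [15], [16].

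Zhang [17] proved that the Good–Turing estimator is efficient when the intensities are drawn independently from an unrestricted mixing law. The minimax risk was bounded in [18], [19]. Yi and You [20] determined its constant and its behavior near the uniform distribution. Theorem 4 concerns individual, deterministic distributions.

The lower bound in Theorem 2 is classical [21]. Our proofs use the Hoeffding decomposition [22], electrical networks [23], and the hole-filling argument [24]. Lemma 2 is in the spirit of weight-independent bounds for least-squares projections [25].

### C. Organization and notation

Section II describes the model, and Section III develops the bound. Section IV states the general theorem, and Section V concludes. The longer proofs are in the appendices.

The $L^2$ norm of a random variable is $\|\cdot\|$. The pseudo-inverse of $\Sigma$ is $\Sigma^+$, and $\|v\|_{R^{-1}}^2=v^TR^{-1}v$. The letter $C$ denotes constants that may change from line to line and are absolute unless stated otherwise.

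## II. Non-Bayesian Estimation from the Profile

### A. Model

We observe $N\ge3$ independent samples from a deterministic probability mass function $\theta$ with positive entries on a finite or countable alphabet. Let $C_m$ be the count of symbol $m$, and put $\lambda_m=N\theta_m$. The profile $\Phi=(\Phi_r)_{r\ge1}$ and the missing mass are
$$\Phi_r=\sum_m 1\{C_m=r\},\qquad p_0=\sum_m\theta_m1\{C_m=0\}.$$

A *profile estimator* is a function of $\Phi$. A statistic is *linear* if it equals $g_0+\sum_{r\ge1}g(r)\Phi_r$ with $g$ finitely supported. We write $\Pi$ for the orthogonal projection onto linear statistics.

We also use the *Poisson model*, in which the $C_m$ are independent Poisson variables with means $\lambda_m$. Expectations refer to the fixed-size model unless stated otherwise.

Fix any $T\ge N^2$, and put
$$L=\log T,\qquad \mathcal M=\{m:\theta_m\ge1/T\}.$$
For a finite alphabet, $T$ can be chosen so that $\mathcal M$ contains every symbol.

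### B. Scores and information matrices

For $h\in\mathbb R^{\mathcal M}$, let $h^T\nabla$ denote differentiation at $t=0$ along $(\theta+th)/(1+t\mathbf 1^Th)$. This convention builds in the simplex constraint. The score of the labeled sample is
$$S_h=\sum_{m\in\mathcal M}\frac{h_m}{\theta_m}(C_m-\lambda_m).$$
The score of the profile is $E[S_h|\Phi]$, so its FIM is defined by
$$h^TJ_\Phi h=\|E[S_h|\Phi]\|^2.$$

Let $\mu$ and $\Sigma$ be the mean and covariance of $(\Phi_1,\dots,\Phi_N)$, and let $D$ be the Jacobian of $\mu$. Their entries are explicit sums of binomial and trinomial terms. Since $Dh=\mathrm{Cov}(\Phi,S_h)$,
$$\Pi S_h=h^TD^T\Sigma^+(\Phi-\mu),\qquad \|\Pi S_h\|^2=h^TJ_Lh,$$
where
$$J_L=D^T\Sigma^+D.$$

An estimator $\delta$ of $p_0$ with bias $b$ satisfies
$$E[(\delta-p_0)S_h]=h^T\nabla b+\sum_m h_m\big((1-\theta_m)^N-Ep_0\big).\tag{1}$$
Optimizing over all directions gives the labeled CRB for zero bias gradient:
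$$B_{\rm lab}=\frac1N\Big(\sum_m\theta_m(1-\theta_m)^{2N}-(Ep_0)^2\Big).$$

### C. Crowding numbers

Put $\kappa(\lambda)=\log\lambda+\sqrt\lambda$, and define
$$n_m=\big|\{l:|\kappa(\lambda_l)-\kappa(\lambda_m)|\le1/L\}\big|,\qquad \nu_m=\frac{n_m\lambda_m}{1+\lambda_m}.$$
Thus $n_m$ counts the symbols whose probability is close to $\theta_m$. Up to constants, $\nu_m$ is the expected number of these symbols that are observed. Directly from the definition,
$$n_m\le\frac2{\theta_m},\qquad \sum_{m:\ \kappa(\lambda_m)\in I}\frac1{n_m}\le L|I|+1\tag{2}$$
for every interval $I$. For a function $a$ on the nonnegative integers, let
$$\|a\|_m=\sup_x\frac{|a(x)|}{1+|x-\lambda_m|/\sqrt{1+\lambda_m}}.$$

## III. Profile Cramér–Rao Bound

### A. Linearity of conditional expectations

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every $N$, $\theta$, $T$, and $A=\sum_{m\in\mathcal M}a_m(C_m)$, there is a linear statistic $G$ such that*
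$$\big\|E[A|\Phi]-G\big\|^2\le L^c\sum_{m\in\mathcal M}\frac{\|a_m\|_m^2}{n_m}.\tag{3}$$
*The same $G$ satisfies (3) in the fixed-size model and in the Poisson model.*

*Proof:* See Appendix B. ∎

A group of $n$ similar symbols with bounded $a_m$ can contribute order $n$ to the variance of $A$. It contributes only order $L^c$ to (3).

For a target $\psi$ that may depend on both $\theta$ and the sample, define
$$\varepsilon_\psi=\|E[\psi|\Phi]-\Pi\psi\|^2,\qquad \gamma=\mathrm{Cov}(\Phi,\psi).$$
If $\psi$ depends only on $\theta$, as the entropy does, then $\varepsilon_\psi=0$.

**Corollary 1.** *For an absolute constant $c_1$, every $N\ge 3$, and every $\theta$,*
$$\varepsilon_{p_0}\le(\log N)^{c_1}/N^2 .$$
*Hence the smallest MSE at $\theta$ of any profile estimator of $p_0$ is within $(\log N)^{c_1}/N^2$ of $\mathrm{Var}(p_0)-\gamma^T\Sigma^+\gamma$.*

*Proof:* Take $T=N^2$. The contribution to $p_0$ of the symbols outside $\mathcal M$ differs from a constant by at most the sample size divided by $T$. The contribution of the symbols with $\lambda_m>L$ lies in $[0,1]$ and has mean at most $N^{-2}$. Removing these two parts costs $O(N^{-2})$ in mean square.

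The remaining terms have $\|a_m\|_m\le L/N$, and $\sum1/n_m=O(L^2)$ over them by (2). Theorem 1 now gives one linear approximation that is valid in both models. The last assertion holds because $E[p_0|\Phi]$ minimizes the MSE. ∎

### B. The profile FIM

Define the diagonal matrix
$$R=\mathrm{diag}\Big(\frac{L^c}{\nu_m}\cdot\frac N{\theta_m}\Big)_{m\in\mathcal M}.$$

**Theorem 2.** *For every $N$, $\theta$, and $T$,*
$$J_L\preceq J_\Phi\preceq J_L+R.$$
*Moreover, the score vector of the profile differs from $D^T\Sigma^+(\Phi-\mu)$ by a centered vector with covariance at most $R$.*

*Proof:* Linear statistics are functions of $\Phi$, so
$$h^T(J_\Phi-J_L)h=\|E[S_h|\Phi]-\Pi S_h\|^2 .$$
This is the squared distance from $E[S_h|\Phi]$ to the linear statistics. The terms of $S_h$ satisfy $\|a_m\|_m^2\le h_m^2(1+\lambda_m)/\theta_m^2$. Hence (3) bounds this squared distance by $h^TRh$. ∎

On the tangent space of the simplex, the labeled FIM is $\mathrm{diag}(N/\theta_m)$. The correction $R$ is smaller by the factors $L^c/\nu_m$. For example, suppose the $\lambda_m$ are evenly spread over a fixed compact interval in $(0,\infty)$ and $T=N^2$. Then these factors are $\mathrm{polylog}(N)/N$.

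### C. The bound

Let $\psi$ be a square-integrable target whose mean is differentiable in $\theta$. For a bias value $b$ and a bias gradient $\nabla b$, put
$$u=\nabla E\psi+\nabla b-D^T\Sigma^+\gamma,$$
$$B=b^2+\mathrm{Var}(\psi)-\gamma^T\Sigma^+\gamma+u^T(J_L+2R)^{-1}u.\tag{4}$$

**Theorem 3.** *Let $\delta$ be a profile estimator of $\psi$ with bias $b$. Let $\delta_L=\Pi\delta$, with its coefficients fixed at $\theta$, and let $b_L$ be its bias. Then $b_L(\theta)=b(\theta)$, and at $\theta$,*
$$\mathrm{MSE}(\delta)+2\varepsilon_\psi\ \ge\ \mathrm{MSE}(\delta_L)+\tfrac12\|\nabla b_L-\nabla b\|_{R^{-1}}^2\ \ge\ B.\tag{5}$$
*The number $B$ is the minimum of the middle expression over all linear estimators with bias $b$ at $\theta$. It is attained by the coefficient vector*
$$g=\Sigma^+\big(\gamma+D(J_L+2R)^{-1}u\big).\tag{6}$$

*Proof:* The statistic $V=\delta-\delta_L$ is a function of $\Phi$ and is orthogonal to all linear statistics. Therefore,
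$$\mathrm{MSE}(\delta)-\mathrm{MSE}(\delta_L)=\|V\|^2-2E\big[V(E[\psi|\Phi]-\Pi\psi)\big]\ge\tfrac12\|V\|^2-2\varepsilon_\psi.$$
By Theorem 2, for every $h$,
$$|h^T(\nabla b-\nabla b_L)|=\big|E\big[V(E[S_h|\Phi]-\Pi S_h)\big]\big|\le\|V\|\sqrt{h^TRh}.$$
Thus $\|\nabla b_L-\nabla b\|^2_{R^{-1}}\le\|V\|^2$, which proves the first inequality.

For a linear estimator with coefficients $\Sigma^+\gamma+v$ and bias $b$, the middle expression is the sum of the first three terms of (4) and
$$v^T\Sigma v+\tfrac12\|D^Tv-u\|_{R^{-1}}^2.$$
The columns of $D$ lie in the range of $\Sigma$. Minimizing this quadratic gives (4) and (6). ∎

Theorem 2 also gives a bound that requires neither invariance nor a condition on the bias.

**Corollary 2.** *Let $\psi(\theta)$ be a continuously differentiable symmetric function on a finite alphabet. Let $\theta(t)$, $0\le t\le1$, be a continuously differentiable path with entries at least $1/T$. For any estimator, the largest MSE over this path and its relabelings is at least*
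$$\frac{\inf_t\big(\tfrac{d}{dt}\psi(\theta(t))\big)^2}{4\pi^2+\sup_t\dot\theta^T(J_L+R)\dot\theta}.$$

*Proof:* Averaging over relabelings and sample orders produces a profile estimator and does not increase the largest MSE. Apply the van Trees inequality [26] with the prior density $2\sin^2(\pi t)$, and then apply Theorem 2. ∎

### D. Efficiency of the Good–Turing estimator

Let $\delta_{GT}=\Phi_1/N$. Its bias is $b_{GT}=\sum_m\theta_m^2(1-\theta_m)^{N-1}\le1/N$, and every entry of $\nabla b_{GT}$ is $O(1/N)$.

Allow $\theta$ to depend on $N$. Take $T=N^2$, and put $s_N=\sum_m\lambda_me^{-\lambda_m}$. We use the following conditions.

- **C.1** $\limsup_N\max_m\theta_m<1$.
- **C.2** $s_N$ grows faster than every power of $\log N$.
- **C.3** There are $0<\lambda_-<\lambda_+$ such that, for each $K$, the interval $[\lambda_-,\lambda_+]$ contains $K$ fixed disjoint closed intervals, each holding at least $\eta_Ks_N$ of the $\lambda_m$ for all large $N$. Here $\eta_K>0$.

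**Theorem 4.** *Assume C.1–C.3, and let $\psi=p_0$. Suppose that the entries of $\nabla b$ with $\lambda_m\in[\lambda_-,\lambda_+]$ tend to zero uniformly. Then*
$$B-2\varepsilon_{p_0}\ge(1-o(1))\,\mathrm{MSE}(\delta_{GT}).$$
*Thus the Good–Turing estimator asymptotically attains the bound (4) evaluated at its own bias. No profile estimator with a vanishing bias gradient has an asymptotically smaller MSE.*

*Proof:* See Appendix C. ∎

### E. Special cases

*1) Zipf distributions.* Let $\theta_m\propto m^{-1/\alpha}$ on an infinite alphabet, with $0<\alpha<1$. Then $s_N\asymp N^\alpha$, and C.1–C.3 hold. Standard occupancy asymptotics [27] give
$$N^2\,\mathrm{MSE}(\delta_{GT})\sim(2-\alpha)s_N,\qquad N^2B_{\rm lab}\sim2^{\alpha-1}s_N.$$
The profile bound is therefore tight, and it exceeds the labeled bound by the factor $(2-\alpha)2^{1-\alpha}>1$.

*2) Uniform distribution.* For $M$ equally likely symbols, symmetry gives $J_\Phi=0$. The estimator $1-\sum_r\Phi_r/M$ has zero error and zero bias gradient at this point. Hence C.3 cannot be omitted from Theorem 4.

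*3) Two probability levels.* The error in (3) has the correct order, up to logarithmic factors. In the Poisson model, take $n$ symbols of mean $1$ and $n$ symbols of mean $2$, and let $A=Np_0$. Write $\pi_\lambda$ for the Poisson mass function and $E_\lambda$ for its expectation.

The residual of $A$ after projection onto the closure of the linear statistics is additive. Its terms are two centered functions $r_1,r_2$ that do not depend on $n$, and they satisfy $\pi_1r_1=-\pi_2r_2\ne0$. For a centered linear statistic $G$ with coefficients $g$, where $g(0)=0$, the inner product of this residual with $G^2$ is
$$-2n\,(E_1g-E_2g)\sum_x\pi_1(x)r_1(x)g(x).$$
This is a nonzero multiple of $n$ for a suitable fixed $g$, whereas $\|G^2\|=O(n)$. Since $G^2$ is a function of $\Phi$, the distance from $E[A|\Phi]$ to the linear statistics is bounded away from zero.

## IV. Unlabeled Unimodal Observations

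Let $X_i\sim p_i$ be finitely many independent observations in a finite set. In this section and in Appendix A, $\Phi$ denotes their unordered collection. Linear statistics are now those of the form $g_0+\sum_ig(X_i)$.

Call the indices $i$ *rows* and the values $x$ *columns*. Partition the rows into *classes* $\mathcal R_k$, and the columns into *cells* $\mathcal C_1,\mathcal C_2,\dots$. Put
$$W_{kl}=\sum_{i\in\mathcal R_k,\ x\in\mathcal C_l}p_i(x).$$
A *block* is a pair $\beta=(k,l)$ with $W_\beta>0$. For a function $a(i,x)$, let $[a]_\beta$ be its unweighted root mean square on $\mathcal R_k\times\mathcal C_l$. Assume the following for an integer $\Delta\ge2$.

- **U.1** On each block, $\max p_i(x)\le\Delta\min p_i(x)$ and $e^{-\Delta}\le W_\beta\le e^\Delta$.
- **U.2** Each class and each cell belongs to at most $\Delta$ blocks.
- **U.3** If $l\le l'\le l''$, then $W_{kl'}\ge\Delta^{-1}\min(W_{kl},W_{kl''})$.

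For rows $i\ne j$ and columns $x,y$ in the support of both $p_i$ and $p_j$, define the *swap statistic*
$$\frac{1\{X_i=x,X_j=y\}}{p_i(x)p_j(y)}-\frac{1\{X_i=y,X_j=x\}}{p_i(y)p_j(x)}.$$
It is orthogonal to every function of $\Phi$, because exchanging $X_i$ and $X_j$ leaves $\Phi$ unchanged.

**Theorem 5.** *Assume U.1–U.3. Let $A=\sum_ia(i,X_i)$, and let $G$ be its projection onto the linear statistics. There is a linear combination $Z$ of swap statistics such that*
$$\|E[A|\Phi]-G\|^2\le\|A-G-Z\|^2\le\Delta^{c_0}\sum_\beta[a]_\beta^2,$$
*where $c_0$ is an absolute constant.*

*Proof:* See Appendix A. ∎

The unimodality condition U.3 is essential. Take $q=n^2$ singleton cells indexed by $\mathbb Z_q$. Let class $k$ consist of $n$ observations that are uniform on $\{k,k+1\}$. Let $A_k$ count those equal to $k+1$, and put $A=\sum_kA_k$.

The unordered sample is equivalent to the differences $A_k-A_{k-1}$. These are uncorrelated with $A$, so $G$ is constant. They nevertheless determine $A$ modulo $q$, and hence determine $A$ except with probability $2e^{-n/2}$. Thus $\|E[A|\Phi]-G\|^2\sim nq/4$, while $\sum_\beta[a]_\beta^2=q$. Conditions U.1 and U.2 hold with $\Delta=O(\log n)$, and U.3 fails only for the one class that closes the circle.

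## V. Conclusion

The first two moments of the profile determine its Fisher information up to an explicit error, for every distribution. This gives the profile-likelihood bound sought in [1], for the MSE of the missing mass itself and on countable alphabets. The Good–Turing estimator attains it asymptotically for spread distributions.

We have not computed or optimized the exponent $c$, and we do not know whether the logarithmic factors are necessary. The upper bound in Theorem 2 is uninformative for symbols that have few neighbors in probability.

## Appendix A: Proof of Theorem 5

In this appendix, $\lesssim$ hides a factor $\Delta^C$.

Form a bipartite graph on the rows and columns, with an edge $(i,x)$ whenever $p_i(x)>0$. Give functions on the edges the inner product $\langle f,f'\rangle_p=\sum p_i(x)f(i,x)f'(i,x)$. For a function $\phi$ on the nodes, put $d\phi(i,x)=\phi(x)-\phi(i)$. Let $P$ be the orthogonal projection onto the functions of the form $d\phi$. Define
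$$\mathcal N(f)^2=\sum_\beta W_\beta^2[f]_\beta^2,$$
$$\square f(i,j;x,y)=f(i,x)-f(i,y)-f(j,x)+f(j,y),$$
$$Q(f)=\sum\min\{p_i(x)p_j(y),\,p_i(y)p_j(x)\}\,\square f(i,j;x,y)^2 .$$
The last sum is over all $(i,j,x,y)$ for which the four edges exist. Note that $\square f=0$ if $i=j$ or $x=y$.

By U.1, on the block $(k,l)$,
$$\Delta^{-1}\le\frac{p_i(x)\,|\mathcal R_k|\,|\mathcal C_l|}{W_{kl}}\le\Delta.\tag{7}$$
By U.2 and U.3, the blocks of a class occupy at most $\Delta$ consecutive cells. Let $l(k)$ maximize $W_{kl}$ over $l$. Then
$$W_{ks}\ge W_{kl}/\Delta\quad\text{whenever $s$ lies between $l$ and $l(k)$, inclusive.}\tag{8}$$

### A. Lemma 1

**Lemma 1.** *For every $f$ there is a $\phi$ with $\mathcal N(f-d\phi)^2\lesssim Q(f)$.*

*Proof:* Let $Q_{kk'll'}$ be the part of $Q(f)$ with $i\in\mathcal R_k$, $j\in\mathcal R_{k'}$, $x\in\mathcal C_l$, and $y\in\mathcal C_{l'}$. If all four corresponding blocks have weight at least $w$, then (7) gives
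$$\operatorname{avg}\,(\square f)^2\le\Delta^2Q_{kk'll'}/w^2,\tag{9}$$
where the average is uniform over these quadruples.

Choose representatives $i_k\in\mathcal R_k$ and $x_l\in\mathcal C_l$ independently and uniformly. Let $k(s)$ maximize $\min(W_{ks},W_{k,s+1})$ over $k$, and let $k'(l)$ maximize $W_{kl}$ over $k$. Set $\phi(x_1)=0$, and define $\phi$ by
$$\begin{aligned}
\phi(x_{s+1})-\phi(x_s)&=f(i_{k(s)},x_{s+1})-f(i_{k(s)},x_s),\\
\phi(x)-\phi(x_l)&=f(i_{k'(l)},x)-f(i_{k'(l)},x_l),&&x\in\mathcal C_l,\\
\phi(i)&=\phi(x_{l(k)})-f(i,x_{l(k)}),&&i\in\mathcal R_k.
\end{aligned}$$
In the first two lines, use the increment zero if the relevant maximum is zero.

Put $\rho=f-d\phi$, and let $(i,x)$ lie in the block $(k,l)$. We have $\rho(i,x_{l(k)})=0$. Move from $x_{l(k)}$ through consecutive representatives to $x_l$, and then to $x$. This expresses $\rho(i,x)$ as a sum of at most $\Delta$ terms of the forms
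$$\pm\square f(i,i_{k(s)};x_{s+1},x_s),\qquad \square f(i,i_{k'(l)};x,x_l).$$
By (8) and the choice of $k(s)$ and $k'(l)$, every block involved has weight at least $W_{kl}/\Delta$.

Average over $(i,x)$ and over the representatives, and apply (9). Up to a factor $\Delta^C$, the expectation of $W_{kl}^2[\rho]_{kl}^2$ is bounded by the part of $Q(f)$ whose first row lies in $\mathcal R_k$. Each class has at most $\Delta$ blocks, so $E\mathcal N(\rho)^2\lesssim Q(f)$. Some choice of representatives satisfies the same bound. ∎

### B. Lemma 2

**Lemma 2.** *For every $\rho$, we have $\mathcal N(P\rho)\lesssim\mathcal N(\rho)$.*

*Proof:* First suppose that $\rho$ is supported on one block $\beta_0=(k_0,l_0)$ and that $W_{\beta_0}[\rho]_{\beta_0}=1$. Write $P\rho=d\phi$. We show that
$$W_{kl}[d\phi]_{kl}\lesssim\min\big\{1,\ \exp(\Delta-|l-l_0|/\Delta^{C})\big\}.\tag{10}$$
The normal equations are
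$$\langle d\phi,d\chi\rangle_p=\langle\rho,d\chi\rangle_p\quad\text{for every node function }\chi.\tag{11}$$
By (7), $\sum p_i(x)|\rho(i,x)|\le\Delta$.

*Uniform bound.* Take $\chi=1\{\phi>t\}$ in (11). Every term on the left is nonnegative. Hence the sum of $p_i(x)|d\phi(i,x)|$ over the edges with exactly one endpoint in $\{\phi>t\}$ is at most $\Delta$. The same holds for the set $\{\phi<t\}$.

Let $t_k$ and $t'_l$ be medians of $\phi$ on $\mathcal R_k$ and $\mathcal C_l$. Fix a block $(k,l)$, and take $t=t'_l$. If $\phi(i)>t$, then at least half of the columns $x\in\mathcal C_l$ have $\phi(x)\le t$, and for these, $|d\phi(i,x)|\ge\phi(i)-t$. The case $\phi(i)<t$ is symmetric. Using (7), and then exchanging rows and columns, we obtain
$$W_{kl}\operatorname*{avg}_{i\in\mathcal R_k}|\phi(i)-t'_l|\lesssim1,\qquad W_{kl}\operatorname*{avg}_{x\in\mathcal C_l}|\phi(x)-t_k|\lesssim1.\tag{12}$$
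In particular, $W_{kl}|t_k-t'_l|\lesssim1$.

Next, take $\chi$ in (11) to be the indicator of one row $i\in\mathcal R_k$. With (7), this gives
$$\Big(\sum_lW_{kl}\Big)|\phi(i)-t_k|\lesssim\sum_lW_{kl}\operatorname*{avg}_{x\in\mathcal C_l}\big(|\phi(x)-t_k|+|\rho(i,x)|\big).$$
By (12), U.2, and the normalization of $\rho$, the right side has root mean square $\lesssim1$ over $i\in\mathcal R_k$. The same argument bounds the root mean square of $(\sum_kW_{kl})|\phi(x)-t'_l|$ over $x\in\mathcal C_l$. Since
$$d\phi(i,x)=(\phi(x)-t'_l)+(t'_l-t_k)+(t_k-\phi(i)),$$
we conclude that $W_{kl}[d\phi]_{kl}\lesssim1$.

*Decay.* Call $p_i(x)\,d\phi(i,x)^2$ the energy of an edge. The total energy is at most $\langle\rho,\rho\rangle_p\le\Delta e^\Delta$. Let $\mathcal D_s$ be the energy of the blocks with cell index greater than $s$.

Fix $s\ge l_0+\Delta$. Call a column *right* if its cell index exceeds $s$. Call a row of class $k$ *right* if $l(k)>s$. Let $t$ be the average of $\phi$ on $\mathcal C_s$. Set $\chi=\phi-t$ on the right nodes and $\chi=0$ elsewhere.

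Then $d\chi$ vanishes on $\beta_0$, so $\langle d\phi,d\chi\rangle_p=0$. The edges with two right endpoints contribute at least $\mathcal D_{s+\Delta}$ to this inner product.

Consider a block $(k,l)$ whose edges have exactly one right endpoint. Here $s$ lies between $l$ and $l(k)$, so $W_{ks}\ge W_{kl}/\Delta$ by (8). On this block,
$$|d\chi(i,x)|\le|d\phi(i,x)|+|\phi(i)-t|.$$
By Jensen's inequality, the root mean square of $\phi(i)-t$ on $\mathcal R_k$ is at most $[d\phi]_{ks}$. The absolute contribution of the block is therefore $\lesssim$ the combined energy of $(k,l)$ and $(k,s)$.

All these blocks have cell indices in $(s-\Delta,s+\Delta]$. Hence
$$\mathcal D_{s+\Delta}\lesssim\mathcal D_{s-\Delta}-\mathcal D_{s+\Delta},$$
which gives $\mathcal D_{s+\Delta}\le(1-\Delta^{-C})\mathcal D_{s-\Delta}$. Iterate this inequality, and argue symmetrically to the left of $l_0$. Since $W_{kl}^2[d\phi]_{kl}^2$ is at most $\Delta e^\Delta$ times the energy of $(k,l)$, the bound (10) follows.

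*General $\rho$.* Regard the right side of (10) as a matrix indexed by pairs of blocks. By U.2, its row and column sums are $\lesssim1$. Decompose $\rho$ by blocks, and apply the triangle inequality and Schur's test. ∎

### C. Completion of the proof

The swap statistics are orthogonal to the linear statistics. The residual of $A$ after projection onto their joint span is therefore $Y=A-G-Z$, with $Z$ a combination of swaps. We have $E[Y|\Phi]=E[A|\Phi]-G$, which proves the first inequality of the theorem.

The Hoeffding decomposition of $Y$ has the form
$$Y=\sum_if(i,X_i)+\sum_{i<j}U_{ij}(X_i,X_j),$$
where each term has mean zero in each of its arguments. Thus $\sum_xp_i(x)f(i,x)=0$ for each row. Orthogonality of $Y$ to the linear statistics gives $\sum_ip_i(x)f(i,x)=0$ for each column. Together these say that $Pf=0$.

Orthogonality of $Y$ to the swaps says that $E[Y|X_i=x,X_j=y]$ is symmetric in $x,y$ on the common support of $p_i$ and $p_j$. That is,
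$$\square f(i,j;x,y)=U_{ij}(y,x)-U_{ij}(x,y).$$
Squaring and summing gives $Q(f)\le8\sum_{i<j}\|U_{ij}\|^2\le8\|Y\|^2$.

Take $\phi$ from Lemma 1. Since $Pf=0$, we have $f=(I-P)(f-d\phi)$. Lemmas 1 and 2 now give $\mathcal N(f)\lesssim\|Y\|$. Finally, by (7) and the Cauchy–Schwarz inequality,
$$\|Y\|^2=E[YA]=\langle f,a\rangle_p\le\Delta\,\mathcal N(f)\Big(\sum_\beta[a]_\beta^2\Big)^{1/2}\lesssim\|Y\|\Big(\sum_\beta[a]_\beta^2\Big)^{1/2}.$$
This proves the theorem. ∎

## Appendix B: Proof of Theorem 1

We use one comparison between the two sampling models. Consider the counts of a set of symbols of total probability $w<1$. Their likelihood ratio, fixed-size to Poisson, is at most
$$\frac{\sup_x\pi_{N(1-w)}(x)}{\pi_N(N)}\le\frac C{\sqrt{1-w}}.\tag{13}$$
For all counts together, the ratio is at most $1/\pi_N(N)\le C\sqrt N$.

### A. Reductions

Normalize so that $\sum_m\|a_m\|_m^2/n_m=1$. By (2), $\|a_m\|_m^2\le2/\theta_m\le2T$. In both models, $Ea_m(C_m)^2\le4\|a_m\|_m^2$.

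We may assume that $L$ exceeds any given absolute constant. Otherwise $T$ is bounded, and $G=0$ works for a large $c$ because $L\ge2$.

We may also assume that $a_m=0$ whenever $\theta_m\ge1/20$, since these terms have total $L^2$ norm $O(1)$.

Finally, put $j_m=\lfloor L\kappa(\lambda_m)\rfloor$. By splitting $A$ into three parts, we may assume that all nonzero terms have $j_m\equiv r\pmod3$ for a single $r$.

### B. A truncated model

Put $\tau=T^{-30}$. Greedily merge the symbols with $\theta_m<\tau$ into finitely many groups with masses in $[\tau,2\tau]$, leaving a remainder of mass at most $\tau$. The rows are these groups and the unmerged symbols. There are at most $T^{30}$ rows. Let $X_i$ be the count of row $i$.

The cells are the nonempty sets of nonnegative integers on which $\lfloor L\sqrt x\rfloor$ is constant, in increasing order. We give each class a *band* of cells, and keep the cells up to the last one used.

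- The merged groups form one class, with band $\{0,1\}$.
- The other classes are the nonempty sets of unmerged symbols with $j_m\in\{j-1,j,j+1\}$, where $j\equiv r\pmod 3$. The band of such a class is the union of the cells that meet $\{x:|\sqrt x-\sqrt{\lambda_m}|\le8\sqrt L\}$ for some member $m$.

If $a_m\ne0$, then the class of $m$ has at least $n_m$ members.

Let $\mathcal E$ be the event that every $X_i$ lies in its band and that the remainder is unobserved. On $\mathcal E$, merging does not change the profile. A Poisson variable $X$ with mean $\lambda$ satisfies $\Pr(|\sqrt X-\sqrt\lambda|>t)\le2e^{-t^2}$. A union bound therefore gives
$$\Pr(\mathcal E^c)\le2T^{-34}+4N^2\tau+N\tau$$
in the Poisson model. Hence $\Pr(\mathcal E^c)\le CT^{-27}$ in both models.

In the Poisson model conditioned on $\mathcal E$, the $X_i$ are independent. Their mass functions $p_i$ are within a factor of two of the Poisson mass functions on the bands.

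### C. Verification of U.1–U.3

We check the conditions with $\Delta=\lceil L^C\rceil$. They are immediate for the merged class. For any other class, every $\lambda$ in its range and every $x$ in its band satisfy
$$|\sqrt x-\sqrt\lambda|\le9\sqrt L,\qquad |x-\lambda|\le CL\sqrt{1+\lambda}.\tag{14}$$

*U.1.* By (14),
$$|\partial_\lambda\log\pi_\lambda(x)|=|x-\lambda|/\lambda\le CL\kappa'(\lambda).$$
Thus $\log\pi_\lambda(x)$ varies by $O(1)$ across a class.

A cell with more than one point has $\sqrt x\ge L/3$ and contains $O(\sqrt x/L)$ points. On such a cell,
$$\Big|\log\frac{\pi_\lambda(x+1)}{\pi_\lambda(x)}\Big|=\Big|\log\frac{\lambda}{x+1}\Big|=O\big(\sqrt{L/x}\big).$$
So the variation across a cell is also $O(1)$.

Since $T^{-30}\le\lambda\le N$, Stirling's formula and (14) give $-\log\pi_\lambda(x)=O(L^2)$. Together with $W_\beta\le T^{30}$, this gives the required bounds on the weights.

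*U.2.* A band contains $O(L^{3/2})$ cells. The unmerged symbols whose bands contain a given cell have $\kappa$-values in an interval of length $O(L)$. They therefore form $O(L^2)$ classes.

*U.3.* The cell containing $x$ has size of order $1+\sqrt x/L$, so the cells in a band have comparable sizes. Condition U.3 now follows from U.1 and the unimodality of the Poisson mass function.

Apply Theorem 5 in the truncated model to obtain $G$, $Z$, and $Y=A-G-Z$. By (14), $|a_m(x)|\le CL\|a_m\|_m$ on the band. Writing $E'$ for expectation in the truncated model, we obtain
$$E'Y^2\le L^C\sum_k\frac1{|\mathcal R_k|}\sum_{m\in\mathcal R_k}\|a_m\|_m^2\le L^C.\tag{15}$$

### D. The coefficients of $G$

Projecting $A$ onto the linear statistics amounts to minimizing $\langle a-d\phi,a-d\phi\rangle_p$ over $\phi$. The coefficients $g$ are therefore the column values of a $\phi$ with $d\phi=Pa$.

For columns $x,y$ in the same connected component, let $v$ solve
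$$\langle dv,d\chi\rangle_p=\chi(x)-\chi(y)\quad\text{for all }\chi.$$
Testing with $\chi=1\{v>t\}$ shows that the current $p\,|dv|$ is at most one on every edge. Hence
$$|g(x)-g(y)|=|\langle dv,a\rangle_p|\le\sum_{\rm edges}|a|\le CT^4.$$
Here we used that at most $T$ rows have $a_m\ne0$, and that each of them has $O(T)$ edges.

Shift $g$ on each component so that it vanishes at one column, choosing column $0$ in its component. This changes only the constant $g_0$. Set $g=0$ outside the bands. Then $G=g_0+\sum_{r\ge1}g(r)\Phi_r$ is defined for the original sample, and it agrees with the previous $G$ on $\mathcal E$.

The identity $E'G=E'A$ gives $|g_0|\le CT^5$. Thus $|A-G|\le CT^5(1+\sum_mC_m)$ everywhere. By the Cauchy–Schwarz inequality, in both models,
$$E[(A-G)^21_{\mathcal E^c}]\le CT^{12}\Pr(\mathcal E^c)^{1/2}\le C.\tag{16}$$

### E. Return to the two sampling models

The fixed-size model conditioned on $\mathcal E$ is the truncated model conditioned on $\sum_iX_i=N$. This last event depends only on the profile. Hence $E[Z1_{\mathcal E}|\Phi]=0$ in both models. With (16), this gives
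$$\|E[A|\Phi]-G\|\le\|Y1_{\mathcal E}\|+C.$$

In the Poisson model, (15) completes the proof. It also completes the proof in the fixed-size model if $N\le C_1L$ for any absolute constant $C_1$, since the likelihood ratio is then $O(\sqrt L)$.

Suppose now that $N>C_1L$, with $C_1$ large. Rows that share a column have values of $\sqrt\lambda$ within $18\sqrt L$ of each other. A path from a row of mass below $1/20$ to a row of mass above $1/4$ would therefore contain more than $20$ rows of mass at least $1/20$, which is impossible. The projection defining $Y$ splits over the independent connected components. Hence $Y$ depends only on rows of mass at most $1/4$.

Partition these rows into at most six groups, each of mass at most $3/8$. Collect the Hoeffding terms of $Y$ according to the groups they involve. This expresses $Y$ as a sum of boundedly many pieces that are orthogonal under $E'$. Each piece depends on rows of total mass at most $3/4$.

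Apply (13) to the square of each piece, multiplied by the indicator that its rows lie in their bands. This gives $E[Y^21_{\mathcal E}]\le CE'Y^2$, and (15) completes the proof. ∎

## Appendix C: Proof of Theorem 4

In this appendix, $C$ may depend on the constants in C.1 and on $\lambda_\pm$ and $\eta_1$. Constants that also depend on $K$ are written $C_K$. Put $\xi=N(\delta_{GT}-p_0)=\Phi_1-Np_0$.

### A. The size of the risk

Use C.3 with $K=2$. Take $h_m=1/N$ on $\lfloor\eta_2s_N\rfloor$ symbols from one interval, and $h_m=-1/N$ on equally many symbols from the other. For $\delta_{GT}$, the right side of (1) has magnitude at least a constant times $s_N/N$. Also $\|S_h\|^2=O(s_N)$. Therefore,
$$\liminf_N N^2\,\mathrm{MSE}(\delta_{GT})/s_N>0.\tag{17}$$

### B. A score that matches the Good–Turing error

Fix $K$, and put $n=\lfloor\eta_Ks_N\rfloor$. Form $n$ disjoint $K$-tuples of symbols, each with one symbol from every interval in C.3. Within a tuple, let $\ell_m$ be the Lagrange weights that extrapolate from the nodes $\lambda_m$ to $0$. The intervals are separated, so $|\ell_m|\le C_K$.

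Set $h_m=s_N\ell_m/(nN)$ on these symbols and $h_m=0$ elsewhere. By (2),
$$\sum_m|h_m|\le C_Ks_N/N,\qquad h^TRh\le C_KL^{c+1}.\tag{18}$$
By Theorem 1, the proof of Corollary 1, and C.2, there is a linear $G$ such that, in both models,
$$\|E[\xi-S_h|\Phi]-G\|=o(\sqrt{s_N}).\tag{19}$$

We bound the variance of $G$ in the Poisson model. Put $g(0)=0$, and define the entire function $F(z)=e^{-z}\sum_xg(x)z^x/x!$. Direct calculation gives
$$\mathrm{Cov}(\xi,G)=s_NF'(0),\qquad\mathrm{Cov}(S_h,G)=\frac{s_N}n\sum_m\ell_mF'(\lambda_m).$$
For complex $z$ and $\lambda>0$, the Cauchy–Schwarz inequality gives
$$|F(z)-F(\lambda)|^2\le\mathrm{Var}_\lambda(g)\,e^{|z-\lambda|^2/\lambda}.$$

Since $\mathrm{Var}(G)=\sum_m\mathrm{Var}_{\lambda_m}(g)$, some $\lambda\in[\lambda_-,\lambda_+]$ satisfies $\mathrm{Var}_\lambda(g)\le\mathrm{Var}(G)/(\eta_1s_N)$. Cauchy's estimate then gives $|F'(z)|\le C\sqrt{\mathrm{Var}(G)/s_N}$ for $|z|\le3\lambda_+$.

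A second application of Cauchy's estimate bounds the Lagrange remainder of $F'$ at $0$, for each tuple, by
$$\frac{\lambda_+^K}{K!}\sup_{[0,\lambda_+]}|F^{(K+1)}|\le C2^{-K}\sqrt{\mathrm{Var}(G)/s_N}.$$
Consequently,
$$|\mathrm{Cov}(\xi-S_h,G)|\le C2^{-K}\sqrt{s_N\mathrm{Var}(G)}.$$
Together with (19), this yields $\mathrm{Var}(G)\le(C4^{-K}+o(1))s_N$ in the Poisson model.

By C.1, the alphabet splits into two sets whose masses are bounded away from one. Apply (13) to the two corresponding parts of $G$, each centered at its Poisson mean. The variance bound then holds in the fixed-size model, with a larger $C$. By (19), in that model,
$$\mathrm{Var}\,E[\xi-S_h|\Phi]\le(C4^{-K}+o(1))s_N.\tag{20}$$

### C. Evaluation of the bound

Let $\delta_*$ be the linear estimator that attains $B$ in Theorem 3, and let $b_*$ be its bias. Put $H=N(\delta_*-\delta_{GT})$, which is a function of $\Phi$. Completing the square gives
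$$\begin{aligned}N^2\mathrm{MSE}(\delta_*)&\ge\mathrm{Var}(\xi+H)\\&\ge\mathrm{Var}(\xi)-\mathrm{Var}\,E[\xi-S_h|\Phi]+2\,\mathrm{Cov}(S_h,H).\end{aligned}$$
Here $\mathrm{Cov}(S_h,H)=Nh^T(\nabla b_*-\nabla b_{GT})$. We also have
$$\tfrac12N^2\|\nabla b_*-\nabla b\|_{R^{-1}}^2\ge-2Nh^T(\nabla b_*-\nabla b)-2h^TRh.$$
Adding these two inequalities gives
$$N^2B\ge\mathrm{Var}(\xi)-\mathrm{Var}\,E[\xi-S_h|\Phi]+2Nh^T(\nabla b-\nabla b_{GT})-2h^TRh.$$

By (18), C.2, and the assumption on $\nabla b$, the last two terms are $o(s_N)$. Corollary 1 gives $N^2\varepsilon_{p_0}=o(s_N)$. Moreover, $\mathrm{Var}(\xi)\ge N^2\mathrm{MSE}(\delta_{GT})-1$. With (20), we obtain
$$N^2(B-2\varepsilon_{p_0})\ge N^2\mathrm{MSE}(\delta_{GT})-(C4^{-K}+o(1))s_N.$$
Use (17), let $N\to\infty$, and then let $K\to\infty$. ∎
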